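# A SHORT PROOF OF THE BIAS AND COVARIANCE GUARANTEES FOR SAME-QUERY EXTRAPOLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Corrected Same-Query Extrapolation (C-SQE), due to Anonymous (2026), applies a half-sample jackknife to the update and state of an adaptive zeroth-order optimizer. Its main theorem states that, with $q$ sampled directions, the sampling bias is $\mathcal O(q^{-2})$ and the covariance equals that of the linearized transition up to $\mathcal O(q^{-2})$. We give a short, self-contained proof under the original assumptions, for every $q\ge2$. Two applications of the elementary Jensen-gap bound show that expectations can be computed one direction at a time. On a single direction, the extrapolated transition is linear up to $\mathcal O(q^{-3})$, which gives both conclusions. The argument needs no moment of a sample mean above the second and no cross moments between full- and half-sample transitions. We also recover the guarantees for constrained states, and we obtain the convergence bounds for Adam, RMSProp, regularized Muon, and R-AdaZO from one potential function.

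## 1 INTRODUCTION

Zeroth-order (ZO) optimizers replace the gradient by an average of $q$ random directional estimates. An adaptive optimizer is nonlinear in this input, so its update and stored state generally acquire a sampling bias of order $q^{-1}$. Anonymous (2026) removes this term with C-SQE, which evaluates the optimizer on the full sample and on two halves. The main result of that paper, its Theorem 4.1, shows that the remaining bias is $\mathcal O(q^{-2})$ and that the leading covariance is unchanged.

The original proof follows the classical delta method. It expands each transition in powers of a sample mean and bounds moments through order six by counting index patterns. A second expansion, with a calculation of cross moments between overlapping samples, gives the covariance. Most of this work accounts for interactions between directions, although no interaction appears in the answer. We therefore ask:

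> ***Q1*: Can the moments of an optimizer transition be computed one direction at a time?**

They can, to the required accuracy. For independent centered vectors $X_i$ of size $\mathcal O(q^{-1})$ and a smooth function with $\psi(0)=0$,

$$\mathbb E\,\psi(X_1+\dots+X_q)=\sum_{i=1}^q\mathbb E\,\psi(X_i)+\mathcal O(q^{-2}).$$

What remains is a deterministic question:

> ***Q2*: What does extrapolation do when only one direction carries an error?**

It responds linearly up to $\mathcal O(q^{-3})$. Summing this response over the directions gives the bias bound, and summing its square gives the covariance bound.

This paper makes three contributions.

- **A short proof of the main theorem.** The proof consists of one telescoping lemma (Appendix A.1) and one Taylor expansion at a single observation (Appendix A.3). It treats even and odd $q$ together.
- **Plug-in and constrained transitions from the same lemma.** The plug-in expansion takes a few lines. The rational state correction needs only a pointwise bound, in place of an eighth-moment tail estimate.
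- **One convergence argument for four optimizers.** A single potential function gives the original rates without using the covariance theorem.

The theorems and corollaries below are those of Anonymous (2026) and keep their original numbers. Our contribution is the proofs, which use no result of that paper.

## 2 PRELIMINARIES AND RELATED WORK

### 2.1 Zeroth-Order Optimization

**Problem formulation.** The objective is $F(x)=\mathbb E_\xi f(x;\xi)$ on $\mathbb R^d$. We write $\|\cdot\|$ for the Euclidean norm and for the induced norm of a multilinear map. Matrix parameters are treated as vectors.

**ZO gradient estimator.** At iteration $t$, take $q$ i.i.d. pairs $(z_i,\xi_i)$, independent of the past, with $z_i$ uniform on the unit sphere and independent of $\xi_i$. For $r>0$, put

$$\widehat g_i(r):=\frac d{2r}\big(f(x_t+rz_i;\xi_i)-f(x_t-rz_i;\xi_i)\big)z_i,\qquad \widehat g:=\frac1q\sum_{i=1}^q\widehat g_i(r).$$

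The operators $\mathbb E_t$ and $\operatorname{Cov}_t$ condition on the history before these queries. Set $g_r:=\mathbb E_t\widehat g_i(r)$ and $\Sigma_r:=\operatorname{Cov}_t(\widehat g_i(r))$.

**Assumption 2.1** (Objective regularity). *$F$ is $C^2$, $F\ge\underline F$, $\nabla F$ is $L$-Lipschitz, and $\nabla^2F$ is $L_H$-Lipschitz.*

**Assumption 2.2** (Oracle regularity). *There is a constant $G$ such that $f(\cdot;\xi)$ is $G$-Lipschitz for almost every $\xi$.*

In particular, $\|\widehat g_i(r)\|\le U_0:=dG$.

### 2.2 Optimizer Transitions

Given the history, an optimizer is a map $\mathcal T_t(g)=[\mathcal U_t(g);\mathcal S_t(g)]\in\mathbb R^p$ from a gradient input to an update direction and a next state. The plug-in method outputs $\mathcal T_t(\widehat g)$.

**Assumption 2.3** (Optimizer regularity). *$\mathcal T_t$ is $C^4$ on an open convex set $\mathcal D$ that contains $\nabla F(x_t)$ and the conditional support of $\widehat g_i(r)$. On this set, $\|\nabla^k\mathcal T_t\|\le M_k$ for $1\le k\le4$. Neither $\mathcal D$ nor $M_k$ depends on $q$.*

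Write $J_r:=\nabla\mathcal T_t(g_r)$.

**C-SQE.** Before querying, split the indices into sets $I_1,I_2$ of sizes $q_1=\lfloor q/2\rfloor$ and $q_2=\lceil q/2\rceil$. Let $\widehat g^{(j)}$ be the average estimate over $I_j$, and let $\omega_j:=q_j/q$. The extrapolated output is

$$Y:=2\mathcal T_t(\widehat g)-\omega_1\mathcal T_t(\widehat g^{(1)})-\omega_2\mathcal T_t(\widehat g^{(2)}).\tag{1}$$

For unrestricted states, C-SQE outputs $Y$. For a second-moment state, it replaces the corresponding block $v$ of $Y$ by

$$v_F^2/(2v_F-v),\tag{2}$$

where $v_F$ is the same block of $\mathcal T_t(\widehat g)$. This *rational correction* acts coordinatewise, with $0/0:=0$. Each method then sets $x_{t+1}=x_t-\eta a_t$, where $a_t$ is the update block of its output.

**The four optimizers.** Fix $\gamma\in(0,1]$, $\beta:=1-\gamma$, $\beta_2\in[0,1)$, and $\epsilon>0$. With coordinatewise operations and $v_t\succeq0$, Adam uses

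$$\mathcal M_t(g)=\beta m_t+\gamma g,\qquad \mathcal W_t(g)=\beta_2v_t+(1-\beta_2)g^2,\qquad \mathcal U_t(g)=\frac{\mathcal M_t(g)}{\sqrt{\mathcal W_t(g)+\epsilon^2}},$$

and stores $\mathcal S_t=[\mathcal M_t;\mathcal W_t]$. RMSProp takes $\gamma=1$ and stores only $\mathcal W_t$. R-AdaZO is Adam with $\mathcal M_t(g)^2$ in place of $g^2$. Regularized Muon stores only the matrix $M=\mathcal M_t(g)$ and uses $\mathcal U_t(g)=M(M^\top M+\epsilon^2I)^{-1/2}$.

### 2.3 Related Work

**Extrapolation bias correction.** The estimator (1) is a split-sample version of the jackknife of Quenouille (1956). Such estimators are analyzed by Dhaene & Jochmans (2015), Jiao & Han (2020), and Hahn et al. (2022). Chang & Kuchibhotla (2026) debias smooth functionals by cross-fitting, and Nayak et al. (2026) use sample splitting to correct preconditioned first-order optimizers.

**Expansions for smooth statistics.** The textbook delta method obtains $\mathcal O(q^{-2})$ remainders from third and fourth moments of the sample mean (Lehmann & Casella, 1998, Section 6.1). We borrow its device of treating the variance by applying a mean expansion to the squared statistic. Expansions of arbitrary order are derived through cumulants by Giorgi et al. (2018) and through derivatives on spaces of measures by Chassagneux et al. (2019).

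**One-variable approximations.** The approximation in Lemma 3.1 is the univariate dimension-reduction formula of Rahman & Xu (2004), specialized to a function of a sum. We bound its error with the telescoping device of Lindeberg (1922) and Trotter (1959). The principle that each application of a bias operator costs two derivatives and gains one variance factor also underlies iterated bootstrap correction (Koltchinskii & Zhilova, 2021). We claim none of these ideas as new. We combine them with the observation that (1) is almost linear in a single observation.

**Convergence with momentum.** Our convergence proof uses the moving-average error recursion and bounded preconditioners, as do Guo et al. (2021) and Anonymous (2026). Potentials that add a squared tracking error to the objective appear in Cutkosky & Orabona (2019), among others.

## 3 ADDITIVITY AND THE PLUG-IN TRANSITION

We first state the reduction to single directions and then illustrate it on the uncorrected optimizer.

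### 3.1 Reduction to Single Directions

**Lemma 3.1** (Approximate additivity). *Let $X_1,\dots,X_q$ be independent centered random vectors, with $X_i$ taking values in a compact convex set $K_i\ni0$. Let $\psi$ be real-valued and $C^4$ near $K_1+\dots+K_q$, with $\psi(0)=0$ and $\|\nabla^4\psi\|\le M$ on that set. Then*

$$\Big|\mathbb E\,\psi\Big(\sum_iX_i\Big)-\sum_i\mathbb E\,\psi(X_i)\Big|\le\frac M8\Big(\sum_i\mathbb E\|X_i\|^2\Big)^2.\tag{3}$$

The total variance in our applications is $\mathcal O(q^{-1})$, so the error is $\mathcal O(q^{-2})$. See Appendix A.1 for the proof.

### 3.2 Plug-in Transition Error

**Theorem 3.1** (Plug-in bias and covariance). *Let Assumptions 2.2 and 2.3 hold, and put $[B_r]_k:=\frac12\operatorname{tr}\big(\nabla^2[\mathcal T_t]_k(g_r)\Sigma_r\big)$. There are constants $P_b,P_V$ such that, for all $q\ge2$,*

$$\|\mathbb E_t\mathcal T_t(\widehat g)-\mathcal T_t(g_r)-q^{-1}B_r\|\le P_bq^{-2},\qquad \|\operatorname{Cov}_t(\mathcal T_t(\widehat g))-q^{-1}J_r\Sigma_rJ_r^\top\|\le P_Vq^{-2}.$$

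Each direction contributes $B_r/q^2$ to the leading bias, and Lemma 3.1 adds the $q$ contributions. The proof is in Appendix A.2. The main theorem does not depend on this result.

## 4 THEORY

We now state the main theorem and its consequences. All proofs are in Appendix A.

### 4.1 Joint Transition Guarantees

**Theorem 4.1** (Bias and covariance of C-SQE). *Under Assumptions 2.2 and 2.3, there are constants $C_b,C_V$, depending only on $U_0,M_1,\dots,M_4$, such that for every $q\ge2$,*

$$\begin{aligned}&\text{Bias:}&&\|\mathbb E_tY-\mathcal T_t(g_r)\|\le C_bq^{-2},\\&\text{Covariance:}&&\|\operatorname{Cov}_t(Y)-q^{-1}J_r\Sigma_rJ_r^\top\|\le C_Vq^{-2}.\end{aligned}\tag{4}$$

The covariance bound concerns the whole output, including the update–state blocks. The original statement also lists Assumption 2.1, which is not needed here. The proof is in Appendix A.3.

**Corollary 4.1** (Constrained states). *Under the same assumptions, consider Adam, RMSProp, or R-AdaZO with $\mathcal W_t(g_r)\succ0$. Then (4) also holds for the output after the correction (2), with constants that may additionally depend on the smallest coordinate of $\mathcal W_t(g_r)$.*

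The correction is of fourth order in the sampling error, so it fits within both remainders (Appendix A.4).

### 4.2 Convergence Guarantees

Start all states at zero, and let $\mathcal G:=T^{-1}\sum_{t<T}\mathbb E\|\nabla F(x_t)\|^2$. The subscripts P and C denote the plug-in and C-SQE methods. The latter applies (2) whenever there is a second-moment state. In both results below, Assumptions 2.1 and 2.2 hold, $q\ge2$ is even, $r\in(0,1]$, the parameters $\beta_2,\epsilon$ are fixed, and $c>0$ is a sufficiently small fixed constant.

**Theorem 4.2** (Adam, RMSProp, and regularized Muon). *Let $T\ge q$ and $\eta=c\sqrt{q/T}$. For Adam and Muon, let $\gamma=\sqrt{q/T}$. Then, with $C_0$ independent of $q,T,r$,*

$$\mathcal G_{\rm P}\le C_0\big[(qT)^{-1/2}+q^{-2}+r^4\big],\qquad \mathcal G_{\rm C}\le C_0\big[(qT)^{-1/2}+q^{-4}+r^4\big].$$

**Corollary 4.2** (R-AdaZO). *Let $T\ge1$, $\gamma\in(0,1]$, and $\eta=c\gamma$. Then, with $C_1$ independent of $q,T,r,\gamma$,*

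$$\mathcal G_{\rm P}\le C_1\Big[\frac1{\gamma T}+\frac\gamma q+\frac{\gamma^4}{q^2}+r^4\Big],\qquad \mathcal G_{\rm C}\le C_1\Big[\frac1{\gamma T}+\frac\gamma q+\frac{\gamma^6}{q^4}+r^4\Big].$$

Both are instances of inequality (12) in Appendix A.5.

## 5 COMPARISON OF PROOFS

**The main theorem.** Table 1 compares our argument with the original proof. It also includes the shortest alternative we know, which is to adapt the textbook delta method to the pair of half-sample means. Both alternatives expand in powers of sample means and must then show that most terms vanish or are small. In our proof, the only moment identity for sums is that variances add. The extrapolation is evaluated only when all but one of the sampling errors are zero.

*Table 1: Ingredients needed for Theorem 4.1, including those inside supporting lemmas.*

| Ingredient | Anonymous (2026) | Adapted textbook proof | This paper |
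|---|---|---|---|
| Orders of sample-mean moments | 2, 3, 4, 6 | 2, 3, 4 | 2 |
| Counting of index patterns | yes | yes | no |
| Expansions beyond first order | two, in the sample means | two (statistic and square), in the sample means | one, in a single observation |
| Separate linear–quadratic cross moments | yes | no | no |

**The convergence bounds.** The original proof splits the gradient drift into predictable and centered parts, controls them through Hessian regularity and the update variance, and solves coupled inequalities for four time averages. We instead bound the update directly by the momentum. This removes the split and makes RMSProp the case $\gamma=1$ of the same argument. Hessian regularity is then needed only for the term $r^4$.

## 6 CONCLUSION

The guarantees for C-SQE follow from two facts. Expectations are additive over directions up to $\mathcal O(q^{-2})$, and the extrapolated response to one direction is linear up to $\mathcal O(q^{-3})$.

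**Limitations.** Lemma 3.1 discards pairwise interactions, whose total size is $\mathcal O(q^{-2})$. It therefore does not by itself give the higher-order extension in Appendix B.2 of Anonymous (2026). As in that paper, the constants depend on the dimension through $U_0$ and the derivative bounds.

## A PROOFS

If $X$ is bounded and centered and $h$ is a scalar-, vector-, or matrix-valued $C^2$ function, first-order Taylor expansion gives the Jensen-gap bound

$$\|\mathbb E\,h(X)-h(0)\|\le\tfrac12\sup\|\nabla^2h\|\;\mathbb E\|X\|^2.\tag{5}$$

The supremum is over any convex set containing $0$ and the values of $X$.

In Appendices A.2–A.4 we condition on the history. We also fix the partition, since its choice does not affect the law of the output. Let $Z_i:=\widehat g_i(r)-g_r$, and let $K$ be the convex hull of their common support. Then $K$ is compact, contains $0$, lies in the ball of radius $R:=2U_0$, and satisfies $g_r+K\subset\mathcal D$. For a unit vector $u\in\mathbb R^p$, define

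$$\varphi(z):=u^\top\big(\mathcal T_t(g_r+z)-\mathcal T_t(g_r)\big),\qquad \ell_i:=u^\top J_rZ_i,\qquad s^2:=u^\top J_r\Sigma_rJ_r^\top u.$$

Thus $\varphi(0)=0$, $\mathbb E\ell_i=0$, and $\mathbb E\ell_i^2=s^2$. All $\mathcal O(\cdot)$ bounds are deterministic and uniform in $q$ and $u$. Scalar estimates suffice, because $\|b\|=\sup_u|u^\top b|$ for a vector $b$ and $\|A\|=\sup_u|u^\top Au|$ for a symmetric matrix $A$.

### A.1 Proof of Lemma 3.1

Put $S_i:=X_1+\dots+X_i$ and $\sigma_i^2:=\mathbb E\|X_i\|^2$. For $x\in K_1+\dots+K_{i-1}$, let

$$h_i(x):=\mathbb E\,\psi(x+X_i)-\psi(x).$$

Compactness allows differentiation under the expectation, so (5) applied to $\nabla^2\psi(x+\cdot)$ gives $\|\nabla^2h_i(x)\|\le M\sigma_i^2/2$. Now apply (5) to $h_i$ and $S_{i-1}$. By independence,

$$\big|\mathbb E\psi(S_i)-\mathbb E\psi(S_{i-1})-\mathbb E\psi(X_i)\big|=\big|\mathbb Eh_i(S_{i-1})-h_i(0)\big|\le\frac M4\,\sigma_i^2\sum_{k<i}\sigma_k^2.$$

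Summing over $i$ proves (3). ∎

### A.2 Proof of Theorem 3.1

Taylor's formula gives $\varphi(Z_i/q)=\ell_i/q+\nabla^2\varphi(0)[Z_i,Z_i]/(2q^2)+\mathcal O(q^{-3})$. Apply Lemma 3.1 to $\varphi$ and $\varphi^2$, with $X_i=Z_i/q$ and $K_i=K/q$:

$$\mathbb E\,\varphi(\widehat g-g_r)=u^\top B_r/q+\mathcal O(q^{-2}),\qquad \mathbb E\big[\varphi(\widehat g-g_r)^2\big]=s^2/q+\mathcal O(q^{-2}).$$

The squared mean is $\mathcal O(q^{-2})$, so the variance is $s^2/q+\mathcal O(q^{-2})$. ∎

### A.3 Proof of Theorem 4.1

**The output as a function of a sum.** Put $X_i:=(Z_i/q_1,0)$ for $i\in I_1$ and $X_i:=(0,Z_i/q_2)$ for $i\in I_2$. Their sum is $S=(\widehat g^{(1)}-g_r,\ \widehat g^{(2)}-g_r)$. By (1), $u^\top(Y-\mathcal T_t(g_r))=\Phi(S)$, where

$$\Phi(y_1,y_2):=2\varphi(\omega_1y_1+\omega_2y_2)-\omega_1\varphi(y_1)-\omega_2\varphi(y_2).$$

The sets $K_i=(K/q_1)\times\{0\}$ for $i\in I_1$ and $K_i=\{0\}\times(K/q_2)$ for $i\in I_2$ sum to $K\times K$. On this set, $|\Phi|\le3M_1R$ and $\|\nabla^k\Phi\|\le3M_k$ for $1\le k\le4$. Hence $\Phi$ and $\Phi^2$ have fourth derivatives bounded uniformly in $q$. Since $q_j\ge q/3$, we also have $\sum_i\mathbb E\|X_i\|^2\le6R^2/q$. Lemma 3.1 therefore applies to both functions, with error $\mathcal O(q^{-2})$.

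**One direction.** For $i\in I_j$, Taylor's formula and $|2q_j-q|\le1$ give

$$\begin{aligned}\Phi(X_i)&=2\varphi(Z_i/q)-\frac{q_j}q\,\varphi(Z_i/q_j)\\&=\frac{\ell_i}q+\frac{2q_j-q}{2q^2q_j}\,\nabla^2\varphi(0)[Z_i,Z_i]+\mathcal O(q^{-3})=\frac{\ell_i}q+\mathcal O(q^{-3}).\end{aligned}\tag{6}$$

**Summation.** Lemma 3.1 and (6) yield

$$\mathbb E\,\Phi(S)=\sum_i\frac{\mathbb E\ell_i}q+\mathcal O(q^{-2})=\mathcal O(q^{-2}),\qquad \mathbb E\big[\Phi(S)^2\big]=\sum_i\frac{\mathbb E\ell_i^2}{q^2}+\mathcal O(q^{-2})=\frac{s^2}q+\mathcal O(q^{-2}).$$

Thus $\operatorname{Var}(u^\top Y)=s^2/q+\mathcal O(q^{-2})$. Taking suprema over $u$ proves both bounds in (4). ∎

**Remark A.1** (An explicit constant). For even $q$, the quadratic term in (6) vanishes, the Taylor remainder is at most $M_3R^3/q^3$, and $\sum_i\mathbb E\|X_i\|^2\le4R^2/q$. By (3), one may then take

$$C_b=M_3R^3+6M_4R^4.\tag{7}$$

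Only derivative bounds on $g_r+K$ are used.

### A.4 Proof of Corollary 4.1

Let $W$ be one coordinate of $\mathcal W_t$, which is a nonnegative convex quadratic. Put

$$v_F:=W(\widehat g),\qquad w:=\omega_1W(\widehat g^{(1)})+\omega_2W(\widehat g^{(2)}),\qquad \Delta:=w-v_F.$$

Convexity and nonnegativity give $0\le\Delta\le w$. The affine part of $W$ at $g_r$ cancels in $\Delta$, so $\Delta=\mathcal O(\|S\|^2)$, with $S$ as in Appendix A.3. The uncorrected coordinate is $v=2v_F-w$, and (2) replaces it by

$$v_F^2/w=v+\Delta^2/w\ \in[0,v_F].\tag{8}$$

So far we have not used the positivity hypothesis.

Now let $\nu:=W(g_r)>0$, and choose $\rho>0$ such that $W\ge\nu/2$ within distance $\rho$ of $g_r$. If $\|S\|\le\rho$, then $\Delta^2/w\le2\Delta^2/\nu$. Otherwise, $\Delta^2/w\le\Delta\le\Delta\|S\|^2/\rho^2$. In both cases the correction is $\mathcal O(\|S\|^4)$.

Lemma 3.1 with $\psi=\|\cdot\|^4$ gives $\mathbb E\|S\|^4=\mathcal O(q^{-2})$. The corrected output $Y'$ therefore satisfies $\mathbb E\|Y'-Y\|=\mathcal O(q^{-2})$. Both outputs are bounded uniformly in $q$, so their means and covariances differ by $\mathcal O(q^{-2})$. ∎

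### A.5 Proof of Theorem 4.2 and Corollary 4.2

We treat all four optimizers and both methods together, assuming $0<\eta\le c\gamma$ with $c\le1$. For RMSProp, $\gamma=1$, and the auxiliary sequence $m_{t+1}:=\widehat g$ does not affect the iterates. Constants $C$ are independent of $t,q,T,r,\gamma,\eta,c$.

**Smoothing.** Let $F_r(x)$ be the average of $F$ over the ball of radius $r$ about $x$. The divergence theorem gives $\nabla F_r(x)=(d/r)\,\mathbb E[F(x+rz)z]$ for $z$ uniform on the sphere (Flaxman et al., 2005). By symmetry,

$$g_{t,r}:=\mathbb E_t\widehat g=\nabla F_r(x_t).$$

Averaging shows that $\nabla F_r$ is $L$-Lipschitz, $F_r\ge\underline F$, and $F_r(x_0)\le F(x_0)+G$. A first-order expansion of $\nabla F$, whose linear term averages to zero, gives $\|\nabla F_r-\nabla F\|\le L_Hr^2/2$.

**Common form of the updates.** Extrapolation preserves affine maps, so both methods have $m_{t+1}=\beta m_t+\gamma\widehat g$. Induction and (8) give $\|m_t\|\le U_0$ and $0\le v_t\le U_0^2$ coordinatewise. For $\|g\|\le U_0$, each optimizer therefore has the form

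$$\mathcal U_t(g)=D_t(g)\mathcal M_t(g),\qquad \mu I\preceq D_t(g)\preceq\epsilon^{-1}I,\qquad \mu:=(U_0^2+\epsilon^2)^{-1/2},$$

with $D_t(g)$ symmetric. For Muon, $D_t(g)$ is right multiplication by $(M^\top M+\epsilon^2I)^{-1/2}$. For the other optimizers it is diagonal.

Since $\epsilon>0$, the update is jointly smooth in $(g,m_t,v_t,\gamma)$ near the compact set given by these bounds and $\gamma\in[0,1]$. Its $g$-derivatives of order $k\le4$ are thus at most $C$. For R-AdaZO they are at most $C\gamma^k$, because $g$ enters only through $\beta m_t+\gamma g$. Apply (5) and (7) to the update map, which the rational correction does not affect. This gives $\|\mathbb E_ta_t-\mathcal U_t(g_{t,r})\|\le b$, with the following values of $b$.

| | Plug-in | C-SQE |
|---|---|---|
| Adam, RMSProp, Muon | $C/q$ | $C/q^2$ |
| R-AdaZO | $C\gamma^2/q$ | $C\gamma^3/q^2$ |

**One step.** Put $\bar m_t:=\mathcal M_t(g_{t,r})$ and $e_t:=\bar m_t-g_{t,r}$. The common form gives $\|\mathcal U_t(g)\|\le\epsilon^{-1}(\|\bar m_t\|+\gamma\|g-g_{t,r}\|)$. The direction $a_t$ combines such values at full- or half-sample means, with total absolute weight at most $3$. Hence

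$$\mathbb E_t\|a_t\|^2\le C\big(\|\bar m_t\|^2+\gamma^2/q\big).\tag{9}$$

The tracking error satisfies $e_{t+1}=\beta\big(e_t+\gamma(\widehat g-g_{t,r})\big)+\beta(g_{t,r}-g_{t+1,r})$. The convexity inequality $\|\beta x+y\|^2\le\beta\|x\|^2+\gamma^{-1}\|y\|^2$ and conditional centering give

$$\mathbb E_t\|e_{t+1}\|^2\le(1-\gamma)\|e_t\|^2+\frac{\beta\gamma^2U_0^2}q+\frac{L^2\eta^2}\gamma\,\mathbb E_t\|a_t\|^2.\tag{10}$$

Set $A:=1+(1+\epsilon^{-2})/\mu$. Since $g_{t,r}=\bar m_t-e_t$, Young's inequality gives

$$\langle g_{t,r},\mathbb E_ta_t\rangle\ge\mu\|\bar m_t\|^2-\epsilon^{-1}\|e_t\|\|\bar m_t\|-b\big(\|\bar m_t\|+\|e_t\|\big)\ge\frac\mu2\|\bar m_t\|^2-A\big(\|e_t\|^2+b^2\big).$$

By smoothness of $F_r$,

$$\mathbb E_tF_r(x_{t+1})\le F_r(x_t)-\frac{\eta\mu}2\|\bar m_t\|^2+\eta A\big(\|e_t\|^2+b^2\big)+\frac{L\eta^2}2\,\mathbb E_t\|a_t\|^2.\tag{11}$$

**Potential.** Define

$$V_t:=F_r(x_t)-\underline F+(A+1)\frac\eta\gamma\|e_t\|^2\ge0.$$

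Since $e_0=-\beta g_{0,r}$, we have $V_0\le C$. Add $(A+1)\eta/\gamma$ times (10) to (11). Because $\eta\le\gamma\le1$, the resulting coefficient of $\mathbb E_t\|a_t\|^2$ is at most $C\eta^2/\gamma$. Inequality (9) then gives

$$\mathbb E_tV_{t+1}-V_t\le-\eta\Big[\Big(\frac\mu2-C\frac\eta\gamma\Big)\|\bar m_t\|^2+\|e_t\|^2\Big]+C\eta\Big[b^2+\frac{\beta\gamma+\eta}q\Big].$$

Choose $c$ so that $Cc\le\mu/4$, take expectations, and sum over $t<T$. Using $\|\nabla F(x_t)\|^2\le3\big(\|\bar m_t\|^2+\|e_t\|^2+L_H^2r^4/4\big)$, we obtain

$$\mathcal G\le C\Big[\frac1{\eta T}+\frac{\beta\gamma+\eta}q+b^2+r^4\Big].\tag{12}$$

In Theorem 4.2, $\eta=c\sqrt{q/T}\le c\gamma$, and either $\gamma=\sqrt{q/T}$ or $\beta=0$. For fixed $c$, the first two terms of (12) are therefore $\mathcal O((qT)^{-1/2})$. In Corollary 4.2, they are $\mathcal O((\gamma T)^{-1}+\gamma/q)$. Substituting the values of $b$ proves both results. ∎
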